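# ACT-EG: EXACT LOCAL MINIMAX SELECTION AT OPTIMAL SPEED

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how fast a first-order method can select calm local minimax points in smooth nonconvex-nonconcave zero-sum games. Starting from the vanishing anchors of VATT-EG, we construct ACT-EG (Anchored Chebyshev Two-Timescale Extragradient), a randomized method that uses only gradients. For games in $d$ variables with a Lipschitz Hessian bounded by $L$, we prove three statements. (i) The stable points are exactly the calm local minimax points. Under a local error bound with unknown constant $\mu$, accuracy $\varepsilon$ costs $O((L/\mu)\log(1/\varepsilon))$ gradient calls. (ii) A stationary point whose restricted Schur complement has an eigenvalue $-\sigma<0$ is left in $\widetilde O(KL/\sigma)$ calls, where $K$ is the calmness constant being tolerated. One whose maximizer Hessian has an eigenvalue $\lambda>0$ is left in $\widetilde O(\sqrt{L/\lambda})$ calls. (iii) From every initialization, the iterates converge almost surely to a calm local minimax point whenever one exists. In high dimension and at high accuracy, the three complexity bounds are optimal among all randomized first-order methods, logarithmic factors included. The remaining non-minimax points can force $e^{\Omega(d)}$ calls. The key tool is a Lyapunov metric in which a one-sided extragradient step is self-adjoint.

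## 1 INTRODUCTION

Consider the sequential zero-sum game

$$\min_{x\in\mathbb R^{d_x}}\max_{y\in\mathbb R^{d_y}}f(x,y)$$

with the *local minimax* (LM) solution concept of Jin et al. (2020). Chae et al. (2023) asked for a first-order method that converges only to such points. The VATT-EG paper (Anonymous, Theorem 5.5) formulates an answer in three parts: stability exactly at calm LM points, repulsion from other stationary points with a quantitative margin, and almost-sure convergence. Hu and Simchi-Levi (2026) and Chen et al. (2026) have given methods that select LM points. This leaves the quantitative question:

*How fast can one first-order method be attracted to calm local minimax points and repelled from other stationary points?*

**Our answer.** The following worst-case numbers of gradient calls are necessary and sufficient, in the parameter ranges of Theorem 5.5.

| Task | Gradient calls |
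|---|---|
| Reach accuracy $\varepsilon$ near a calm LM point with error-bound constant $\mu$ | $\Theta\big((L/\mu)\log(1/\varepsilon)\big)$ |
| Leave a point where $\nabla^2_{yy}f$ has top eigenvalue $\lambda>0$ | $\Theta\big(\sqrt{L/\lambda}\,\log d\big)$ |
| Leave a point with least restricted Schur eigenvalue $-\sigma<0$, while keeping all $K$-calm points stable | $\Theta\big((KL/\sigma)\log d\big)$ |

One algorithm attains all three without knowing $\mu$, $\lambda$ or $\sigma$. The last row is specific to games. It costs quadratically more than the second, and it grows linearly with the calmness constant.

**Why a new algorithm?** The VATT-EG theorem identifies calm LM points with the conditions $B\preceq0$ and $A-CB^\dagger C^\top\succeq0$ on the Hessian blocks (§3). This identification fails in both directions. Below, $\eta_k$, $\tau_k$ and $\gamma_k,\beta_k$ are that method's step size, timescale and anchors.

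- For $f=-x^4-y^2/2$ the origin is not LM. The VATT-EG Jacobian there is $\operatorname{diag}(1-\eta_k\gamma_k,\,1-\eta_k+o(\eta_k))$, so the asserted repulsion margin does not hold.
- For $f=-x^2/2+xy$ the origin is calm LM, with response $y=x/2$, but it is excluded by that paper's hypotheses. With $\eta_k\asymp k^{-1/2}$, $\tau_k=\eta_k^{-1/2}$ and $\gamma_k=\beta_k=\eta_k$, each step is linear with determinant $1+\eta_k^{3/2}+O(\eta_k^2)$. The product of these diverges, so the origin is unstable.

We therefore work with the payoff inequalities that define calm LM points, and use no result of that paper.

**Why anchors and a one-sided predictor?** An anchor $\beta$ on $y$ makes a singular $B\preceq0$ invertible. An anchor of order $K^2\beta$ on $x$ pays for the resulting penalty on every $K$-calm response. We then take the extragradient predictor in $x$ only. With timescale ratio of order $L/\beta$, the Jacobian becomes self-adjoint in an explicit metric, even when $A$ is indefinite. Chebyshev momentum then replaces its spectral margin by the square root of that margin.

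CONTRIBUTIONS

- **Algorithm.** ACT-EG, a gradient-only method with vanishing anchors and Chebyshev momentum.
- **Optimal selection.** Exact selection with explicit attraction and escape bounds (Theorem 5.4), and matching lower bounds (Theorem 5.5). The maximizer Hessian may be singular, and solutions need not be isolated.
- **Technique.** A Lyapunov metric that tests the Schur complement without an inner loop (Lemma 5.1).

## 2 RELATED WORK

*Local minimax.* Calm LM points are due to Ma et al. (2023). Chae et al. (2024) and Kim and Kim (2024) relate the stability of two-timescale extragradient to the restricted Schur complement. Li et al. (2022) give tight local rates for gradient descent-ascent at strict LM points.

*Exact selection.* Two works are closest to ours. Hu and Simchi-Levi (2026) prove geometric convergence to calm LM points with nonsingular Hessian, and global convergence when every stationary point is nondegenerate. Chen et al. (2026) give a grid method whose attainable limits are exactly the LM points. It needs less smoothness than ours and covers non-calm points. Their second method handles strict points, with contraction factor arbitrarily close to $1-\mu^2/L^2$ per $d+2$ gradients. The main theorems of these papers give neither optimal rates nor escape times. Our payoff test and grid search follow the approach of Chen et al.; our contribution is the speed.

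*Acceleration.* Momentum on the squared Jacobian is optimal for bilinear games (Azizian et al., 2020), and our descent step uses that idea. Chebyshev iteration on gradient differences detects curvature in minimization (Allen-Zhu and Li, 2018), and our $y$-probe is of this kind. Luo et al. (2022) find second-order stationary points under strong concavity. Our metric adapts the saddle-point inner products of Liesen and Parlett (2008). Our predictor acts as a one-sided version of the gradient penalty of Mescheder et al. (2017).

*Lower bounds.* Parts 1 and 2 of Theorem 5.5 are game versions of known matrix-vector bounds (Simchowitz et al., 2018; Bakshi and Narayanan, 2023; Dereziński et al., 2026). We prove one lemma that yields these and the Schur bound. It follows the Krylov reduction of Chewi et al. (2023), with lazy sampling of rotations as in Lu (2021).

## 3 PRELIMINARIES: CALMNESS LEVELS AND CURVATURE VIOLATIONS

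Let $z=(x,y)$, $d=d_x+d_y$ and $F=(\nabla_xf,-\nabla_yf)$. Balls $\mathbb B(z,\rho)$ are closed. Write

$$H(z)=\nabla^2f(z)=\begin{pmatrix}A&C\\C^\top&B\end{pmatrix},\qquad Q_z(u,v)=u^\top Au+2u^\top Cv+v^\top Bv.$$

**Definition 3.1** (Calm local minimax). *A level is a pair $(K,r)$ with $K\ge1$ and $r>0$. The set $Z_{K,r}$ consists of the points $z$ such that*

$$f(x,y+v')\le f(z)\le\max_{\|v\|\le K\|u\|}f(x+u,y+v)\qquad\text{for all }\|u\|,\|v'\|\le r.$$

*A point is $K$-calm if it lies in $Z_{K,r}$ for some $r$, and calm LM if it is $K$-calm for some $K$.*

This is the usual definition with radius function $h(\delta)=K\delta$. The set $Z=Z_{K,r}$ is closed, and it grows when $K$ increases or $r$ decreases. Replace $(u,v')$ by $(tu,tv')$ and let $t\downarrow0$. Taylor expansion and compactness show that every $z\in Z$ satisfies

$$\nabla f(z)=0,\qquad B\preceq0,\qquad\max_{\|v\|\le K\|u\|}Q_z(u,v)\ge0\quad\text{for all }u.\tag{1}$$

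We measure violations of these conditions by

$$\lambda(z)=\lambda_{\max}(B),\qquad\sigma(z)=-\inf_{\|u\|=1}\sup_vQ_z(u,v).$$

If $B\preceq0$, the supremum equals $u^\top(A-CB^\dagger C^\top)u$ when $C^\top u\in\operatorname{range}B$, and is infinite otherwise. Thus $-\sigma$, when finite, is the least eigenvalue of the restricted Schur complement.

**Definition 3.2** (Error bound). *A point $z^\star\in Z$ is $\mu$-regular with radius $R$ if $\|\nabla f(z)\|\ge\mu\operatorname{dist}(z,Z)$ on $\mathbb B(z^\star,R)$.*

We always take $0<\mu\le L$, with $L$ as in Assumption 4.1. A point of $Z$ is $\mu$-regular if all singular values of its Hessian exceed $\mu$. In a quadratic game, $Z$ is invariant under translation by $\ker H$, so only the nonzero singular values matter.

## 4 ALGORITHM: ACT-EG (GRADIENTS ONLY)

**Assumption 4.1** (Smoothness). *$f\in C^2(\mathbb R^d)$, $\|H(z)\|\le L$ everywhere, and $H$ is $M$-Lipschitz. The constants $L,M>0$ are known.*

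The algorithm is run on $(M^2/L^3)f(Lz/M)$. This measures lengths in units of $L/M$ and curvatures in units of $L$, and it leaves $K$ unchanged. **In this section, in Lemmas 5.1–5.3 and in Appendices A–D we take $L=M=1$.** Put $s(z)=\|\nabla f(z)\|^{1/2}$.

**The recurrence.** Three subroutines compute $w_1,\dots,w_m$ from

$$w_1=w_0-(Gw_0+g_0),\qquad w_{j+1}=2w_j-w_{j-1}-2(Gw_j+g_0).\tag{2}$$

Here $G$ and $g_0$ are built from $H=H(z)$ at a fixed point $z$. Each product $Hw$ is replaced by

$$\epsilon^{-1}\|w\|\big[\nabla f(z+\epsilon w/\|w\|)-\nabla f(z)\big],$$

or by $0$ if $w=0$. A product is charged one call and has error at most $\epsilon\|w\|$.

**Descent attempt of length $m$.** Let $g=\nabla f(z)$. Run (2) with $Gw+g_0=2H(g+Hw)$, $w_0=0$ and $\epsilon=1/(120m^3)$. Set

$$z'=z+\frac2{2m+1}\sum_{j=1}^mw_j.$$

The attempt *succeeds* if $\|\nabla f(z')\|\le\|g\|/2$. It costs $2m+1$ calls.

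**Probes of radius $\rho$.** Both probes have $g_0=0$.

- The *$y$-probe*, for $\rho\le1/2$, uses $G=\rho I-B$ on $\mathbb R^{d_y}$ and the margin $\theta=\sqrt{2\rho}$.
- The *$x$-probe*, for $\rho\le1/(4K^2)$, uses the margin $\theta=K\rho/4$ and the following anchored extragradient field. With $E=\operatorname{diag}(I_{d_x},0)$, set

$$\Gamma=\operatorname{diag}(4K^2\rho I_{d_x},\,2\rho I_{d_y}),\qquad J=\tfrac12(DF(z)+\Gamma),\qquad\tau=16/\rho,$$

$$\underbrace{\hat w=w-\tfrac12EJw}_{\text{predictor}},\qquad\underbrace{Gw=\operatorname{diag}(\tau^{-1}I_{d_x},I_{d_y})\,J\hat w}_{\text{corrector}}.$$

Fix a failure probability $p\in(0,1/2]$. A probe draws a fresh $w_0$ uniformly from the unit sphere. It runs (2) for the least $m$ with

$$(1+\theta)^m>\frac{15\sqrt d}{p\sqrt\rho},\qquad\text{using}\qquad\epsilon=\frac{p\sqrt\rho}{60m^2\sqrt d}.\tag{3}$$

After all $m$ steps, it raises an *alarm* if $\max_j\|w_j\|>6/\sqrt\rho$.

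**Payoff test of radius $\rho$.** Define

$$\Delta(z)=\frac1{2Kr}\max\Big\{\max_{\|v\|\le r}[f(x,y+v)-f(z)],\ \max_{\|u\|\le r}\min_{\|v\|\le K\|u\|}[f(z)-f(x+u,y+v)]\Big\}.$$

This function is nonnegative and vanishes exactly on $Z$. It is 1-Lipschitz, because $z\mapsto f(z+w)-f(z)$ is $\|w\|$-Lipschitz and each displacement above has norm at most $2Kr$. Hence $\Delta\le\operatorname{dist}(\cdot,Z)$.

Finite nets and Riemann sums for $\int_0^1\langle\nabla f(z+tw),w\rangle\,dt$ give an estimate $\widehat\Delta_\rho(z)$ with error at most $\rho$, using a finite positive number of calls. The test raises an alarm if $\widehat\Delta_\rho(z)>2\rho$.

**Local phase from $c$.** Move to $z=c$ and set $m=1$. Four threads then take turns, one gradient call each.

- The first thread repeats the following. If $4m\,s(z)>1$, the phase *stalls* and ends. Otherwise make a descent attempt of length $m$. On success, move $z$ to $z'$ and replace $m$ by $\lceil m/2\rceil$. On failure, double $m$.
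- The other three run, for $i=1,2,\dots$, the $y$-probe with $\rho=2^{-i}$, the $x$-probe with $\rho=2^{-i}/(2K^2)$, and the payoff test with $\rho=s(z)+1/i$, respectively. Each test uses a copy of $z$ taken when it begins. An alarm ends the phase if $\rho\ge s(z)$ at that copy, and is ignored otherwise.

**Outer loop.** The inputs are $z_0$, $p$ and an initial level. Fix a unit vector $e$. Draw $\xi$ uniformly from $\mathbb B(0,1/2)$ and put $\varphi(z)=\|z-z_0\|+\langle\xi,z-z_0\rangle$.

1. Set $c=z_0$, $h=1$ and $\mathcal F=\emptyset$.
2. Run a local phase from $c$. If it ends with an alarm of radius $\rho$ at $z$, move to $z+\rho e$, add $\mathbb B(z,\rho/2)$ to the forbidden set $\mathcal F$, and set $h\leftarrow\min\{h,\rho\}$.
3. Halve $h$. A *candidate* is a point of $z_0+(h/\sqrt d)\mathbb Z^d$ outside $\mathcal F$ with $\varphi\le K$ and $\widehat\Delta_h\le2h$. If candidates exist, let $c$ minimize $\varphi$ among them and go to 2.
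4. Otherwise empty $\mathcal F$, move to $z_0+Ke$, change the level to $(2K,r/2)$, and go to 1.

Every move includes a gradient call at the new point. The move is *reported* if that point is outside the current $\mathcal F$. The iterate $z_k$ is the last point reported during the first $k$ calls, so **$k$ counts every gradient call made by the method.**

**Remarks.** (i) The anchors act on the displacement $w$, so they do not shift stationary points. (ii) Payoff tests are expensive, but no thread waits for one to finish.

## 5 MAIN RESULTS

Three lemmas lead to the selection theorem, which is followed by the lower bounds. The proofs are in the appendices.

**Lemma 5.1** (Lyapunov metric for the one-sided step). *Let $H$ be symmetric, with $\|H\|\le1$ and blocks $A,B,C$, where $B\preceq-bI$ and $b>0$. Put*

$$S=A-CB^{-1}C^\top,\quad\tau=8/b,\quad D=\operatorname{diag}(\tau I,-I),\quad\widetilde H=H-\tfrac12HEH,\quad G=D^{-1}\widetilde H.$$

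1. *The matrix $P=\frac b2D-\widetilde H$ satisfies $\frac b2I\preceq P\preceq6I$, and $PG$ is symmetric.*
2. *If $S\succeq0$, the spectrum of $G$ lies in $[0,3/2]$.*
3. *If $\lambda_{\min}(S)\le-\omega<0$, then $G$ has a real eigenvalue at most $-\omega b/8$.*

See Appendix A.

**Lemma 5.2** (No false alarms, and spectral margins). *Consider a test of radius $\rho$ at $z$.*

1. *If $\operatorname{dist}(z,Z)\le\rho$, the test raises no alarm.*
2. *Let $\|z-z^\dagger\|\le\rho$. For the $y$-probe assume $\lambda(z^\dagger)\ge3\rho$. For the $x$-probe assume $\lambda(z^\dagger)\le0$ and $\sigma(z^\dagger)\ge6K^2\rho$. Then the exact recurrence (2) has spectral radius at least $1+\theta$, and the probe raises an alarm with probability at least $1-p$.*

See Appendix B.

**Lemma 5.3** (Local phases). *Consider a local phase from $c$.*

1. *Its point stays in $\mathbb B(c,2s(c))$. If the phase never ends, it makes infinitely many moves, and they converge to some $z_\infty\in Z$.*
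2. *Let $z^\star$ be $\mu$-regular with radius $R$, and let $\|c-z^\star\|\le\min\{\mu/16,R/3\}^2$. Then the phase never ends. After $k$ calls its point $z$ satisfies*

$$\tfrac\mu{16}\|z-z_\infty\|\le\|\nabla f(z)\|\le4\cdot2^{-\mu k/72}\|\nabla f(c)\|.$$

See Appendix C.

Call $z^\star$ *stable* at a level if for every $\varepsilon>0$ there is $\delta>0$ such that runs begun at that level in $\mathbb B(z^\star,\delta)$ almost surely stay in $\mathbb B(z^\star,\varepsilon)$. It is *asymptotically stable* if, in addition, runs begun close enough converge to it almost surely.

**Theorem 5.4** (Exact selection at optimal speed). *Under Assumption 4.1, run ACT-EG with initial level $(K,r)$.*

1. **Stability iff calm local minimax, with a dimension-free rate.** *A point is stable at some level if and only if it is calm LM. Every $z^\star\in Z_{K,r}$ is stable at level $(K,r)$, and asymptotically stable if it is isolated in $Z_{K,r}$. If $z^\star$ is $\mu$-regular with radius $R$ and*
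$$\|z_0-z^\star\|\le\frac LM\min\Big\{\frac\mu{16L},\frac{MR}{3L}\Big\}^2,$$
*then $z_k\to z_\infty\in Z_{K,r}$ and, for all $k$,*
$$\frac\mu{16}\|z_k-z_\infty\|\le\|\nabla f(z_k)\|\le4\cdot2^{-\mu k/(72L)}\|\nabla f(z_0)\|.$$

2. **Repulsion in optimal time.** *Let $z^\dagger$ be stationary, with $\lambda=\lambda(z^\dagger)$ and $\sigma=\sigma(z^\dagger)$ in one of the two cases below. For an absolute constant $C_0$, put*
$$N=\begin{cases}\Big\lceil C_0\sqrt{L/\lambda}\,\log\dfrac{dL}{p\lambda}\Big\rceil&\text{if }\lambda>0,\\[2ex]\Big\lceil C_0\dfrac{KL}\sigma\log\dfrac{dKL}{p\sigma}\Big\rceil&\text{if }\lambda\le0<\sigma,\end{cases}\qquad r_0=\frac L{4MKN^2}.$$
*Let $\|z_0-z^\dagger\|\le Mr_0^2/(16L)$, which allows $z_0=z^\dagger$. With probability at least $1-p$, the iterate leaves $\mathbb B(z^\dagger,r_0)$ within $N$ calls and does not return unless the level changes.*

3. **Almost-sure selection from every start.** *If $(z_k)$ converges, its limit is calm LM. If $f$ has a calm LM point, then for every $z_0$ the sequence converges with probability one. If the limit $z_\infty$ is $\mu$-regular at the final level, then*
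$$\limsup_k\|z_k-z_\infty\|^{1/k}\le2^{-\mu/(72L)}.$$

**Proof idea.** An alarm certifies that a ball contains no point of $Z$, so the jump that follows cannot destroy stability. Near a regular solution every alarm is ignored and descent runs forever. Near a curvature violation, a probe reaches the right radius within $N$ calls. Payoff tests and the grid handle all remaining points. Appendix D gives the full proof.

For the lower bounds, a *method* is any adaptive, randomized, measurable procedure that queries values and gradients. It may know all the parameters. All games satisfy Assumption 4.1 and have $d_x=d_y=n$.

Fix a level $(K,r)$. A method *rejects a family of games in $N$ calls* if, for some fixed initialization and some fixed ball about the origin, the probability that its iterate leaves the ball within $N$ calls is

- at least $2/3$ on every game in the family, and
- at most $1/3$ on every game with $0\in Z_{K,r}$.

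**Theorem 5.5** (Matching lower bounds). *There are absolute constants $c_0,n_0>0$ for which the following hold.*

1. *Let $\mu\le L/2$, $\varepsilon\le c_0(\mu/L)^4$ and $n=\lfloor1/(100\varepsilon^2)\rfloor$. Reducing $\|\nabla f\|$ by a factor $\varepsilon$, with probability $2/3$ on all quadratic games with a $\mu$-regular solution, takes at least $c_0(L/\mu)\log(1/\varepsilon)$ calls. This holds however close to the solution the start is promised to be.*
2. *Let $0<\lambda\le L/8$ and $n\ge\max\{n_0,(L/\lambda)^4\}$. Rejecting the quadratic forms with $\lambda(0)=\lambda$ takes at least $c_0\sqrt{L/\lambda}\,\log n$ calls.*
3. *Let $0<\sigma\le L/8$ and $n\ge\max\{n_0,(KL/\sigma)^8\}$. Rejecting the quadratic forms with $B\prec0$ and $\sigma(0)=\sigma$ takes at least $c_0(KL/\sigma)\log n$ calls.*
4. *Rejecting the games whose origin satisfies (1), has a nonsingular Hessian, and is not LM takes at least $e^{n/8}/3$ calls.*

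See Appendix E. By Theorem 5.4, ACT-EG with $z_0=0$ and $p=1/3$ rejects the families in parts 2 and 3. In the stated dimensions its logarithms are $O(\log n)$. Parts 1–3 are therefore tight up to absolute constants.

## 6 DISCUSSION AND EXTENSIONS

**Why not a fixed schedule?** Suppose all queries and iterates are linear combinations of $z_0$ and earlier gradients, with matrix coefficients fixed in advance, as in VATT-EG. On $f_b=xy+by^2/2$ we then have $z_k=\Pi_k(b)z_0$ for a matrix polynomial $\Pi_k$ of degree at most $k$.

For $b\in[-1,0]$, the origin is $\frac12$-regular at every level, with $L=2$. A rate like that of Theorem 5.4 would give $\|\Pi_k(b)\|\le C'e^{-c'k}$ on this interval. Chebyshev's extremal inequality then gives $\|\Pi_k(b)\|\le C'e^{-c'k}T_k(1+2b)$ for $b>0$, where $T_k$ is the Chebyshev polynomial. This tends to zero for small $b>0$, where the origin is not LM. So no such schedule combines a uniform linear rate with exact selection.

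**Noise.** Almost-sure convergence to a calm LM point survives independent mean-zero gradient noise with a known variance bound, even if the variance does not vanish. Replace Step 2 of the outer loop by a move to $c$. In the $j$-th execution of Step 3, average enough calls that all estimates are accurate with probability at least $1-2^{-j}$. By Borel–Cantelli, only finitely many executions are inaccurate. Steps 1–3 of Appendix D apply to all later ones.

**Limitations.** The rates assume exact gradients, and the attraction rate needs an error bound. The grid search is exponential in $d$, and we give no bound on the time needed to reach a basin. Non-calm LM points are not selected.

## REFERENCES

Z. Allen-Zhu and Y. Li. Neon2: Finding local minima via first-order oracles. *NeurIPS*, 2018.

Anonymous. VATT-EG: Vanishingly-anchored two-timescale extragradient. Manuscript.

W. Azizian, D. Scieur, I. Mitliagkas, S. Lacoste-Julien, and G. Gidel. Accelerating smooth games by manipulating spectral shapes. *AISTATS*, 2020.

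A. Bakshi and S. Narayanan. Krylov methods are (nearly) optimal for low-rank approximation. arXiv:2304.03191, 2023.

K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, 1997.

J. Chae, K. Kim, and D. Kim. Open problem: Is there a first-order method that only converges to local minimax optima? *COLT*, 2023.

J. Chae, K. Kim, and D. Kim. Two-timescale extragradient for finding local minimax points. *ICLR*, 2024.

Y. Chen, K. Cui, J. Kim, and W. Tang. First-order convergence to local minimax points. arXiv:2612.22308, 2026.

S. Chewi, J. de Dios Pont, J. Li, C. Lu, and S. Narayanan. Query lower bounds for log-concave sampling. arXiv:2304.02599, 2023.

M. Dereziński, E. N. Epperly, and R. A. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.

H. Hu and D. Simchi-Levi. Beyond second-order stationarity: Finding local minimax points with gradient and comparison oracles. arXiv:2611.38362, 2026.

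C. Jin, P. Netrapalli, and M. I. Jordan. What is local optimality in nonconvex-nonconcave minimax optimization? *ICML*, 2020.

K. Kim and D. Kim. Double-step alternating extragradient with increasing timescale separation for finding local minimax points: Provable improvements. *ICML*, 2024.

H. Li, F. Farnia, S. Das, and A. Jadbabaie. On convergence of gradient descent ascent: A tight local analysis. *ICML*, 2022.

J. Liesen and B. N. Parlett. On nonsymmetric saddle point matrices that allow conjugate gradient iterations. *Numer. Math.* 108:605–624, 2008.

Y. M. Lu. Householder Dice: A matrix-free algorithm for simulating dynamics on Gaussian and random orthogonal ensembles. *IEEE Trans. Inf. Theory*, 2021.

L. Luo, Y. Li, and C. Chen. Finding second-order stationary points in nonconvex-strongly-concave minimax optimization. *NeurIPS*, 2022.

X. Ma, W. Yao, J. J. Ye, and J. Zhang. Calm local optimality for nonconvex-nonconcave minimax problems. arXiv:2306.17443, 2023.

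L. Mescheder, S. Nowozin, and A. Geiger. The numerics of GANs. *NeurIPS*, 2017.

R. J. Muirhead. *Aspects of Multivariate Statistical Theory*. Wiley, 1982.

M. Simchowitz, A. El Alaoui, and B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. *STOC*, 2018.

## A METRIC CONSTRUCTION AND EIGENVALUE COUNT (PROOF OF LEMMA 5.1)

**The metric.** Let $Q$ and $\widetilde Q$ be the quadratic forms of $H$ and $\widetilde H$, and put $t=Au+Cv$. Then

$$\widetilde Q(u,v)=Q(u,v)-\tfrac12\|t\|^2=-u^\top Au+\big(2u^\top t-\tfrac12\|t\|^2\big)+v^\top Bv\le3\|u\|^2-b\|v\|^2.$$

Since $\frac b2D=\operatorname{diag}(4I,-\frac b2I)$ and $b\le1$, we get $P\succeq\operatorname{diag}(I,\frac b2I)\succeq\frac b2I$. From $\|\widetilde H\|\le3/2$ we get $P\preceq6I$ and $\|G\|\le3/2$. Finally, $PG=\frac b2\widetilde H-\widetilde HD^{-1}\widetilde H$ is symmetric. This proves part 1.

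**Counting eigenvalues.** By part 1, $G$ has a $P$-orthonormal eigenbasis $(w_i)$ with real eigenvalues $\nu_i$. Since $P=D(\frac b2I-G)$ is invertible, $\nu_i\ne b/2$. Moreover,

$$Dw_i=\frac{Pw_i}{b/2-\nu_i},\qquad\widetilde Hw_i=\nu_iDw_i.$$

In this basis the forms $D$ and $\widetilde H-\vartheta D$ are diagonal, with entries $1/(b/2-\nu_i)$ and $(\nu_i-\vartheta)/(b/2-\nu_i)$.

The form $D$ has $d_y$ negative directions. By Sylvester's law of inertia, exactly $d_y$ of the $\nu_i$ exceed $b/2$. For $\vartheta\le0$, the form $\widetilde H-\vartheta D$ therefore has $d_y+\#\{i:\nu_i<\vartheta\}$ negative directions.

The $yy$-block of this form is negative definite. Completing the square in $v$ shows that $\#\{i:\nu_i<\vartheta\}$ is the number of negative directions of

$$\psi_\vartheta(u)=\max_v\big[\widetilde Q(u,v)+\vartheta\|v\|^2\big]-\vartheta\tau\|u\|^2.$$

**Part 2.** Fix $u$ and let $\Psi(a,v)=Q(u,v)+2a^\top(Au+Cv)+2\|a\|^2$. Then $\min_a\Psi=\widetilde Q(u,v)$. Also $\Psi(a,v)\ge Q(u+a,v)$, because $A\preceq2I$. The quadratic $\Psi$ is strongly convex in $a$ and strongly concave in $v$, so

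$$\psi_0(u)=\max_v\min_a\Psi=\min_a\max_v\Psi\ge\min_a(u+a)^\top S(u+a)\ge0.$$

No $\nu_i$ is negative, and $\|G\|\le3/2$ gives the upper bound.

**Part 3.** Take a unit vector $u$ with $u^\top Su\le-\omega$. Since $\widetilde Q\le Q$, we have $\psi_\vartheta(u)\le-\omega-\vartheta\tau<0$ whenever $-\omega/\tau<\vartheta\le0$. Hence $\min_i\nu_i\le-\omega/\tau=-\omega b/8$. $\square$

## B REPULSION MARGINS (PROOF OF LEMMA 5.2)

**Inexact products.** Let $T_j,U_j$ be the Chebyshev polynomials of the first and second kinds. On $[-1,1]$ we have $|T_j|\le1$ and $|U_j|\le j+1$. For $t\ge1$ and $j\le m$ we have $0\le U_j(t)\le(j+1)T_m(t)$, because $U_j(\cosh a)=\sum_{i=0}^j\cosh((j-2i)a)$.

If the evaluation of $Gw_i+g_0$ in (2) has error $\zeta_i$, induction gives

$$w_j-w_j^{\rm exact}=-U_{j-1}(I-G)\zeta_0-2\sum_{i=1}^{j-1}U_{j-1-i}(I-G)\zeta_i.\tag{4}$$

We use this together with $j+2\sum_{i=1}^{j-1}(j-i)=j^2$.

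For a probe, $w_j^{\rm exact}=T_j(I-G)w_0$ and $\|\zeta_i\|\le2\epsilon\|w_i\|$. The last bound is immediate for the $y$-probe. For the $x$-probe, $\|J\|\le1$ and a product $Jw$ has error at most $\epsilon\|w\|/2$. The computed predictor thus has error at most $\epsilon\|w\|/4$ and norm at most $7\|w\|/4$, so the total error is at most $(\frac14+\frac78)\epsilon\|w\|$.

By (3), it follows that

$$\|w_i\|\le6/\sqrt\rho\quad\Longrightarrow\quad m^2\|\zeta_i\|\le\frac p{5\sqrt d}.\tag{5}$$

**The anchored Hessian.** The matrix $G$ of the $x$-probe is the one defined in Lemma 5.1, with $b=\rho/2$ and with $H$ replaced by

$$H_a=\tfrac12\big(H(z)+\operatorname{diag}(4K^2\rho I,-2\rho I)\big).$$

Let $Q_a$ and $S_a$ be its quadratic form and Schur complement. We have $\|H_a\|\le1$. If some point within distance $\rho$ of $z$ has $B\preceq0$, the $yy$-block of $H_a$ is at most $-bI$, so the lemma applies.

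**Part 1.** For the payoff test, $\widehat\Delta_\rho(z)\le\operatorname{dist}(z,Z)+\rho\le2\rho$.

For the probes, take $z^\star\in Z$ within distance $\rho$ of $z$. The $y$-probe has a symmetric $G$ with spectrum in $[0,2]$. For the $x$-probe, given $u$, choose $v$ as in (1) at $z^\star$. Then

$$2Q_a(u,v)\ge(4K^2-1)\rho\|u\|^2-3\rho\|v\|^2\ge0.$$

Thus $S_a\succeq0$. By Lemma 5.1, $P^{1/2}GP^{-1/2}$ is symmetric with spectrum in $[0,3/2]$, and $P^{1/2}$ has condition number at most $\sqrt{24/\rho}$.

With $\chi=5/\sqrt\rho$, both probes therefore satisfy $\|T_j(I-G)\|\le\chi$ and $\|U_j(I-G)\|\le\chi(j+1)$. Induction using (4) and (5) gives $\|w_j\|\le\chi(1+1/5)=6/\sqrt\rho$ for all $j\le m$. There is no alarm.

**Part 2.** For the $y$-probe, $\lambda_{\min}(G)\le\rho-(\lambda(z^\dagger)-\rho)\le-\rho=-\theta^2/2$.

For the $x$-probe, choose a unit $u$ with $Q_{z^\dagger}(u,v)\le-\sigma(z^\dagger)$ for all $v$. Then

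$$2Q_a(u,v)\le-\sigma(z^\dagger)+(4K^2+1)\rho-\rho\|v\|^2\le-K^2\rho.$$

Lemma 5.1 with $\omega=K^2\rho/2$ gives an eigenvalue of $G$ at most $-K^2\rho^2/32=-\theta^2/2$.

In both cases $I-G$ has a real unit left eigenvector $\ell$ with eigenvalue $t\ge1+\theta^2/2$. The recurrence has the characteristic root $t+\sqrt{t^2-1}\ge1+\theta$, and $T_m(t)\ge\frac12(1+\theta)^m$.

A uniform unit vector in dimension at most $d$ satisfies

$$\Pr\big(|\ell^\top w_0|\le p/\sqrt d\big)\le p.\tag{6}$$

Indeed, in dimension $d'\ge3$ a coordinate has density at most $\sqrt{d'/(2\pi)}$, and dimensions 1 and 2 are checked directly.

Suppose $|\ell^\top w_0|>p/\sqrt d$ and there is no alarm. Multiplying (4) by $\ell^\top$ and using (5) and (3) gives

$$\|w_m\|\ge T_m(t)\Big(|\ell^\top w_0|-\frac p{5\sqrt d}\Big)\ge\frac{2p(1+\theta)^m}{5\sqrt d}>\frac6{\sqrt\rho}.$$

This is a contradiction. $\square$

## C DESCENT WITH CONSTANTS (PROOF OF LEMMA 5.3)

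**One attempt.** With exact products, $g+Hw_j=T_j(I-2H^2)g$. On an eigenspace of $H$ with eigenvalue $\sin a$, the vector $w_j$ is the component of $g$ multiplied by $-2\sin^2(ja)/\sin a$, interpreted by continuity. Hence $\|w_j^{\rm exact}\|\le2j\|g\|$.

The exact step $\bar w=\frac2{2m+1}\sum_jw_j^{\rm exact}$ therefore has norm at most $(m+\frac12)\|g\|$. Summing the Dirichlet kernel gives

$$g+H\bar w=\Phi(H)g,\qquad\Phi(\sin a)=\frac{\sin((2m+1)a)}{(2m+1)\sin a}.$$

In particular, $\|\Phi(H)\|\le1$ and $\|\Phi(H)H\|\le1/(2m)$.

With difference quotients, $\|\zeta_i\|\le6\epsilon(\|g\|+\|w_i\|)$. If all earlier errors are at most $\|g\|/10$, then $\|\zeta_i\|\le12m\epsilon\|g\|$. By (4), the next error is at most $12m^3\epsilon\|g\|=\|g\|/10$. By induction,

$$\|z'-z-\bar w\|\le\|g\|/10,\qquad\|z'-z\|\le2m\|g\|\le s(z)/2.\tag{7}$$

The last inequality holds because attempts are made only when $4m\,s(z)\le1$.

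**Part 1.** Each success multiplies $s$ by at most $2^{-1/2}$. By (7), the total path length is at most $\frac12s(c)/(1-2^{-1/2})\le2s(c)$.

If $g=0$, the attempt succeeds. If $g\ne0$, repeated failures cause a stall. A phase that never ends thus has infinitely many successes, so $z\to z_\infty$ and $s(z)\to0$.

Payoff alarms are never ignored. Hence every payoff test of such a phase passes, which gives $\Delta(z)\le3(s(z)+1/i)$ at the $i$-th tested point. Therefore $\Delta(z_\infty)=0$.

**Long attempts succeed.** We claim:

$$\text{if }\operatorname{dist}(z,Z)\le\|g\|/\mu\text{, then any attempt made at }z\text{ with }m\ge2/\mu\text{ succeeds.}\tag{8}$$

Let $\bar z\in Z$ be nearest to $z$, at distance $\varrho\le m\|g\|/2$. Then $\|g-H(z-\bar z)\|\le\varrho^2/2$. Using (7) and $m^2\|g\|\le1/16$,

$$\|\nabla f(z')\|\le\frac\varrho{2m}+\frac{\varrho^2}2+\frac{\|g\|}{10}+2m^2\|g\|^2\le\Big(\frac14+\frac1{128}+\frac1{10}+\frac18\Big)\|g\|\le\frac{\|g\|}2.$$

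**Part 2.** We have $s(c)\le\|c-z^\star\|^{1/2}\le\min\{\mu/16,R/3\}$. By part 1, the phase stays within $3\|c-z^\star\|^{1/2}\le R$ of $z^\star$.

By (8), $m<4/\mu$ throughout, so $4m\,s(z)\le1$ and the phase does not stall. Also $\operatorname{dist}(z,Z)\le s(z)^2/\mu\le s(z)$. By Lemma 5.2, no test with $\rho\ge s(z)$ raises an alarm. The phase never ends.

Let $m_+$ and $m_-$ be the total lengths of the successful and the failed attempts up to the $t$-th success. A failure increases $m$ by its length, and a success decreases $m$ by at most half its length. Hence $m_-\le m_+/2+4/\mu$, while $m_+\le4t/\mu$.

An attempt costs at most $3m$ calls, and descent receives every fourth call. The $t$-th success therefore occurs within

$$1+12(m_++m_-)\le(72t+49)/\mu$$

calls. After $k$ calls there have been at least $\mu k/72-2$ successes, which gives the gradient bound. By (7), the remaining path from $z$ has length at most $(8/\mu)\|\nabla f(z)\|\sum_{j\ge0}2^{-j}$, which gives the distance bound. $\square$

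## D DETAILED PROOF OF THEOREM 5.4

**Step 1: Consequences of an alarm.** Fix a level. By Lemma 5.2, an alarm of radius $\rho$ at $z$ implies $\operatorname{dist}(z,Z)>\rho$. The jump therefore at most doubles the distance from $z$ to any $z^\star\in Z$. By Lemma 5.3, all moves of a phase from $c$, including its jump, lie within

$$2\big(\|c-z^\star\|+2\|c-z^\star\|^{1/2}\big)\tag{9}$$

of $z^\star$.

Whenever candidates are chosen, $h\le\rho/2$ for every alarm that has ended a phase at this level. So points within $h$ of $Z$ lie outside $\mathcal F$. They also satisfy $\widehat\Delta_h\le2h$. Thus every grid point within $h$ of $Z$ with $\varphi\le K$ is a candidate. Conversely, every candidate has $\Delta\le3h$.

Every point is within $h$ of the grid. The function $\varphi$ is $\frac32$-Lipschitz and lies between $\frac12\|z-z_0\|$ and $\frac32\|z-z_0\|$.

**Step 2: Levels that are never left.** Suppose $\delta=\operatorname{dist}(z_0,Z)\le K/3$. If $\delta\le h$, then $z_0$ is a candidate. Otherwise, a grid point within $h$ of a nearest point of $Z$ has $\varphi\le3\delta\le K$, so it is a candidate. Hence the level is never left, and every chosen $c$ satisfies $\|c-z_0\|\le6\delta$.

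**Step 3: Almost-sure selection.** If a calm LM point exists, Step 2 applies at all sufficiently late levels, so there is a final level. If there is no final level, the reported points $z_0+Ke$ are unbounded and $(z_k)$ does not converge. It remains to study a final level.

Suppose some phase never ends. By Lemma 5.3, its moves converge to a point of $Z$. The set $\mathcal F$ is then a finite union of closed balls disjoint from $Z$, so all late moves are reported. Thus $(z_k)$ converges to that point.

Otherwise there are infinitely many phases and $h\to0$. The chosen candidates are bounded and reported, and their cluster points lie in $Z$. In particular, if $(z_k)$ converges, its limit is in $Z$.

To prove convergence in this case, let $\varphi_*=\min_Z\varphi$. If $\varphi_*+3h/2\le K$, a grid point within $h$ of a minimizer is a candidate. Otherwise $\varphi(c)\le K<\varphi_*+3h/2$. Either way $\varphi(c)\le\varphi_*+3h/2$, so all cluster points minimize $\varphi$ on $Z$.

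As a function of $\xi$, the value $\varphi_*$ is finite and concave on the open unit ball. Each minimizer $z$ gives a supergradient $z-z_0$. A concave function is differentiable almost everywhere, so the minimizer is almost surely unique. This holds simultaneously for the countably many levels of the run with $Z\ne\emptyset$. The candidates then converge to a point of $Z$, and by (9) so does $(z_k)$.

**Step 4: Stability.** Let $z^\star\in Z_{K,r}$ and $\delta'=\|z_0-z^\star\|\le1/3$. By Step 2, the level never changes and $\|c-z^\star\|\le7\delta'$. By (9),

$$\sup_k\|z_k-z^\star\|\le14\delta'+4\sqrt{7\delta'}.$$

So $z^\star$ is stable. If it is isolated in $Z_{K,r}$, Step 3 shows that the limit equals $z^\star$ for small $\delta'$.

Conversely, a run started at a stable point almost surely stays there. That point is then a limit, so it is calm LM by Step 3. The rate in part 1 is Lemma 5.3 applied to the first phase, in which every move is reported.

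**Step 5: Repulsion.** Here $\lambda,\sigma\le1$. By (3), the $i$-th $y$-probe costs $O(2^{i/2}\log(d2^i/p))$ calls, and the $i$-th $x$-probe costs $O(K2^i\log(dK2^i/p))$ calls.

If $\lambda>0$, designate the first $y$-probe with $2^{-i}\le\lambda/3$. Otherwise designate the first $x$-probe with $2^{-i}\le\sigma/3$. Then $2^i<6/\lambda$ or $2^i<6/\sigma$, respectively. Summing the costs shows that, for a large absolute $C_0$, this probe finishes within $N-1$ calls unless the first phase has already ended.

Every test that can finish within $N$ calls has

$$\rho\ge\frac1{KN^2}=4r_0.$$

For the probes this follows from (3), which forces $m\theta>\log15$. For the $i$-th payoff test it follows from $i\le N$.

Since $\|z_0-z^\dagger\|\le r_0^2/16$, the points of the first phase satisfy $s(z)\le r_0/4$ and $\|z-z^\dagger\|\le r_0$. During the first $N$ calls, the descent length obeys $m\le2N$, so $4m\,s(z)\le2Nr_0\le1$. In this period the phase does not stall and no alarm is ignored.

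Lemma 5.2 applies to the designated probe. With probability at least $1-p$, the phase therefore ends within $N-1$ calls by an alarm at some $z\in\mathbb B(z^\dagger,r_0)$, of radius $\rho\ge4r_0$. The jump lands at distance at least $3r_0$ from $z^\dagger$. The ball $\mathbb B(z^\dagger,r_0)\subset\mathbb B(z,\rho/2)$ is then forbidden for the rest of the level.

**Step 6: Asymptotic rate.** Suppose $z_k\to z_\infty$, and $z_\infty$ is $\mu$-regular at the final level. If there were infinitely many phases, their starting points would converge to $z_\infty$. By Lemma 5.3 one of those phases would never end, a contradiction.

So there is a last phase, and it eventually stays where the error bound holds. By (8), $m$ then falls below $4/\mu$ and remains there. From that time on, the count in Appendix C applies and gives $\|z_k-z_\infty\|=O(2^{-\mu k/72})$.

Undoing the normalization completes the proof. $\square$

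## E LOWER BOUNDS (PROOF OF THEOREM 5.5)

**Lemma E.1** (A hidden zero eigenvalue). *There is an absolute $n_0$ with the following property. Let $0<a\le1/2$ and $n\ge\max\{n_0,a^{-8}\}$, and let $\Omega$ be either $[a^2,1]$ or $[-1,-a]\cup[a,1]$. There are random symmetric $n\times n$ matrices $X_0,X_1$ such that:*

1. *The spectrum of $X_0$ lies in $\Omega$.*
2. *The spectrum of $X_1$ lies in $\Omega\cup\{0\}$, and its kernel is a uniformly random line.*
3. *For any adaptive randomized procedure making at most $q=\lfloor\log n/(24a)\rfloor$ matrix-vector products, the two transcript laws are within total variation distance $1/10$.*

*Proof.* Take $n_0$ large enough that $1\le q<n/2$.

**Construction.** Consider Lagrange interpolation at the $2q+1$ Chebyshev extreme points of $[a^2,1]$. The values of the Lagrange basis polynomials at $0$ alternate in sign. Their absolute values therefore sum to

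$$T_{2q}\Big(\frac{1+a^2}{1-a^2}\Big)\le\Big(\frac{1+a}{1-a}\Big)^{2q}\le e^{6aq}\le n^{1/4}.$$

For the symmetric choice of $\Omega$, replace each node $t$ by $\pm\sqrt t$ and give each half the weight. In both cases we obtain at most $6q$ nodes $t_l\in\Omega$ and weights $\alpha_l$ with

$$\sum_l\alpha_lt_l^i=\mathbf 1_{\{i=0\}}\quad(0\le i\le2q),\qquad\sum_l|\alpha_l|\le n^{1/4}.\tag{10}$$

Let $\Sigma_0,\Sigma_1$ be diagonal. Their first $n-1$ entries list the nodes, with multiplicities $n_l$ as equal as possible. The last entry is $t_1$ in $\Sigma_0$ and $0$ in $\Sigma_1$. Set $X_b=O^\top\Sigma_bO$, where $O$ is a Haar orthogonal matrix.

**Reduction to moments.** Let $Y$ be an $n\times q$ standard Gaussian matrix with columns $Y_j$. We show that the transcript can be sampled from the data

$$\mathcal M_b=(Y^\top\Sigma_b^iY)_{0\le i\le2q}$$

by a rule that does not depend on $b$.

Reveal $O$ only on the span $V$ of the past queries and answers. Given everything revealed, $O$ restricts to a uniformly random isometry $V^\perp\to(OV)^\perp$. Answer the $j$-th query $v$ in two stages.

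First, if $v$ has a nonzero component orthogonal to $V$, its normalized component needs an image that is uniform on the unit sphere of $(OV)^\perp$. Use the normalized projection of the fresh column $Y_j$ onto that space, and enlarge $V$. This determines $Ov$.

Second, if $\Sigma_bOv$ has a nonzero component orthogonal to the enlarged $OV$, its normalized component needs a preimage. Draw one uniformly from the unit sphere of $V^\perp$, and enlarge $V$ again. This determines the answer $O^\top\Sigma_bOv$.

Both draws have the correct conditional law. By induction, after $j$ queries every revealed image is a known linear combination of the vectors $\Sigma_b^iY_{j'}$ with $i,j'\le j$. The coefficients and the answers are computed from inner products of these vectors, all of which are entries of $\mathcal M_b$. It thus suffices to bound the distance between the laws of $\mathcal M_0$ and $\mathcal M_1$.

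**Comparing the moments.** Let $g^\top$ be the last row of $Y$. Let $W_l$ be the $q\times q$ Gram matrix formed from the rows belonging to node $l$. The $W_l$ are independent Wishart matrices with $n_l$ degrees of freedom, and they are independent of $g$. By (10),

$$Y^\top\Sigma_b^iY=\sum_lt_l^i\big(W_l+\alpha_l^{(b)}gg^\top\big),\qquad\alpha_l^{(0)}=\mathbf 1_{\{l=1\}},\quad\alpha_l^{(1)}=\alpha_l.$$

We use two standard facts (Muirhead, 1982, Section 3.2).

- The density of $W_l$ is proportional to $\det(W)^{(n_l-q-1)/2}e^{-\operatorname{tr}W/2}$ on positive definite matrices.
- For fixed $g\ne0$, the ratio $\|g\|^2/(g^\top W_l^{-1}g)$ has law $\chi^2_{n_l-q+1}$.

Since $q\le n^{1/8}\log n$, we have $n_l-q-3\ge n/(8q)$ for large $n_0$. The density, extended by zero, is then $C^1$. Integrating its directional derivative gives, for fixed $g$,

$$\operatorname{TV}(W_l+\alpha gg^\top,W_l)\le\frac{|\alpha|}4\,\mathbb E\big|(n_l-q-1)g^\top W_l^{-1}g-\|g\|^2\big|\le\frac{|\alpha|\|g\|^2}4\sqrt{\frac2{n_l-q-3}}.$$

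The last step uses that $(k-2)/\chi_k^2$ has mean $1$ and variance $2/(k-4)$.

Compare each shifted family with $(W_l)_l$, sum over $l$, and average using $\mathbb E\|g\|^2=q$. This gives

$$\operatorname{TV}(\mathcal M_0,\mathcal M_1)\le(1+n^{1/4})\,q^{3/2}n^{-1/2}\le2n^{-1/16}(\log n)^{3/2},$$

which is below $1/10$ for large $n_0$. $\square$

In parts 1–3 below, a value and gradient query can be answered with two products by $X$.

**Part 1.** Take $a=\mu/L$ and the symmetric $\Omega$. For a unit vector $e$ and an arbitrarily small $t>0$, let

$$f(x,y)=L\langle Xx-te,y\rangle,\qquad z_0=0.$$

For $X=X_0$, the point $(tX^{-1}e,0)$ lies in every $Z_{K,r}$, is $\mu$-regular, and is within $t/a$ of $z_0$.

For $X=X_1$, let $u$ be a unit vector in the kernel. Then everywhere

$$\|\nabla f\|\ge Lt|\langle u,e\rangle|=|\langle u,e\rangle|\,\|\nabla f(z_0)\|.$$

By (6), $|\langle u,e\rangle|>1/(10\sqrt n)\ge\varepsilon$ with probability at least $9/10$.

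A method that succeeds in $N$ calls, followed by one call at its output, thus distinguishes $X_0$ from $X_1$ with advantage at least $2/3-1/10$. For small $c_0$, Lemma E.1 applies and forces $2N+2>q$. This is the claimed bound.

**Part 2.** Take $a=\sqrt{2\lambda/L}$, $\Omega=[a^2,1]$ and

$$f(x,y)=\tfrac L2\|x\|^2+\tfrac12y^\top(\lambda I-LX)y.$$

For $X_0$, the origin lies in every $Z_{K,r}$. For $X_1$, we have $\lambda(0)=\lambda$. Rejection in $N$ calls distinguishes the two with advantage $1/3$, so $2N>q$.

**Part 3.** Take $a=4\sigma/(KL)$, the symmetric $\Omega$ and

$$f(x,y)=-\frac\sigma2\|x\|^2+\frac L2x^\top Xy-\frac\sigma{2K^2}\|y\|^2.$$

The Hessian has norm at most $\sigma+L/2\le L$, and $f(0,\cdot)\le0$.

For $X_0$, the response $y=K\operatorname{sgn}(X)x$ has norm $K\|x\|$ and gives

$$f(x,y)\ge(LKa/2-\sigma)\|x\|^2=\sigma\|x\|^2.$$

So $0\in Z_{K,r}$. For $X_1$, the Schur complement $-\sigma I+\frac{L^2K^2}{4\sigma}X^2$ has least eigenvalue $-\sigma$. As before, rejection forces $2N>q=\lfloor KL\log n/(96\sigma)\rfloor$.

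**Part 4.** Let $\chi$ be a fixed smooth cutoff, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. For a unit vector $u$, put

$$\ell_u(y)=\langle u,y\rangle-\tfrac12\|y\|,\qquad\psi_u(y)=\chi(\|y\|)\max\{\ell_u(y),0\}^3.$$

For $j\le3$ and $y\ne0$, the operator norm of $D^j\ell_u(y)$ is at most an absolute constant times $\|y\|^{1-j}$. Hence $\psi_u$ is $C^2$, and its Hessian is bounded and Lipschitz with absolute constants. For a small absolute $c_1>0$, both

$$f_0=\tfrac L2x^\top y\qquad\text{and}\qquad f_u=f_0+c_1\min\{L,M\}\,\psi_u(y)$$

satisfy Assumption 4.1.

For $f_0$, the origin lies in every $Z_{K,r}$. The game $f_u$ has the same gradient and nonsingular Hessian there. Its origin is not LM, because $f_u(0,tu)>0$ for small $t>0$.

The two oracles agree unless $\langle u,y\rangle>\|y\|/2$. For uniform $u$ and fixed $y$, this event has probability at most $e^{-n/8}$ (Ball, 1997, Lemma 2.2). Run the method on both games with the same seed. By a union bound over the queries of the run on $f_0$, the runs differ within $N$ calls with probability at most $Ne^{-n/8}$. Rejection requires this probability to be at least $1/3$. $\square$
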